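\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Upd}{\textnormal{\textsc{Update}}}

\title{Dueling Bandits with Dependent Arms:\\ Weak Regret Logarithmic in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit utility-based weak regret for $N$ dueling arms that are ranked by a known function of their features and an unknown parameter. The better arm wins each duel with probability at least $p>1/2$. For linear utilities in dimension $d$ with range $\Lambda$, Chen and Frazier bounded the expected cumulative regret by $O(N^{2d+2})\cdot\Lambda/(2p-1)^2$. Later algorithms, which ignore the features, reduced the first factor to $O(N)$. We give an algorithm, \emph{Challenging The Leader} (CTL), for which this factor is $O(\min\{N,d\log N\})$, for every set of arms and at every horizon. CTL does not need to know $p$, $\Lambda$ or a link function. It extends to nonlinear utilities and has a polynomial-time implementation. For $5\le d\le N$ we prove a lower bound with factor $\Omega(d\log(eN/d))$, valid even for noiseless duels. The minimax regret is therefore $\Theta(\Lambda d\log N/(2p-1)^2)$ when $d\ge5$ and $N\ge d^2$.
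\end{abstract}

\section{Introduction}

A learner in a dueling bandit problem repeatedly offers two arms and sees a noisy indication of which one is preferred. The model goes back to work on information retrieval by \citet{yue2009} and \citet{yue2012}. Under strong regret, a duel is free only when both arms are optimal, and the best achievable regret grows logarithmically with the horizon $T$ \citep{komiyama2015}. Under weak regret, one optimal arm in the pair is enough. This suits a recommender whose user keeps the better of two items, and it allows regret that stays bounded as $T$ grows. The question is then how the bound depends on the number of arms $N$.

\citet{chen2016} asked this question for dependent arms, whose utilities are a known function of observed features and an unknown preference vector. Let $\Lambda$ be the range of the utilities, and let $p>1/2$ be the smallest probability with which a better arm beats a worse one. Their algorithm, Comparing The Best (CTB), scores cells of preference vectors that induce the same ranking. Their main theorem bounds its expected utility-based weak regret by
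\begin{equation}\label{eq:ctb}
\frac{(N-1)(N-2)}{2}\,M'\,\frac{p-\Delta(2p-1)}{(2p-1)^2}\,\Lambda ,
\end{equation}
where $M'$ counts the cells under consideration and $\Delta\le0$ depends on the initial scores. For linear utilities in dimension $d$ one can take $M'=O(N^{2d})$ \citep{jamieson2011}.

The later improvements that we know of make no use of features. Winner Stays \citep{chen2017} misses the best arm $O(N\log N)$ times in expectation for fixed $p$. The results of \citet{saad2024} give $O(N/(2p-1)^2)$ misses, which is the optimal order for unstructured arms. They need only a Condorcet winner and depend only on that arm's winning probabilities. \citet{wang2026} spell out this consequence and give another algorithm with linear dependence on $N$. To our knowledge, the best available horizon-free guarantee in the setting of \eqref{eq:ctb} is thus $O(N\Lambda/(2p-1)^2)$, even in fixed dimension.

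We show that features reduce the dependence on $N$ from linear to logarithmic. Our algorithm, Challenging The Leader (CTL), has expected regret
\[
O\!\left(\frac{\Lambda\,\min\{N,\,D\log N\}}{(2p-1)^2}\right)
\]
at all horizons, under the same assumptions as \eqref{eq:ctb}. Here $D$ is the dimension of the span of the possible centered utility vectors, so $D\le d$ for linear utilities. The term $N$ recovers the known rate, and the term $D\log N$ is new. We also prove a lower bound that matches up to an absolute constant when $d\ge5$ and $N\ge d^2$. The improvement cannot be obtained by counting misses and multiplying by $\Lambda$, because $\Omega(N)$ misses can be unavoidable in dimension three.

Features have been exploited in several neighboring problems. Linear dueling bandits with a known link function admit regret of order $\sqrt T$ \citep{saha2021}. In contextual recommendation, where the optimal action is revealed after each round, \citet{gollapudi2021} obtained regret $O(d\log T)$. With exact comparisons, \citet{cohenaddad2025}, building on \citet{kane2017}, find the best of $N$ points using $O(k\log k\log N)$ queries. Their parameter $k$, the conic dimension, is not bounded in terms of $d$.

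We borrow several tools. Log-concave densities were used to handle corrupted binary feedback by \citet{paesleme2022}. Our update uses the leaky ReLU loss, familiar from learning halfspaces with label noise \citep{bylander1994,diakonikolas2019}. We bound our potential by the volume argument of \citet{blum1999}. \citet{cohenaddad2025} test consecutive items in the order predicted by a central parameter. Random-walk tests and incumbent arms are standard for weak regret \citep{chen2017,wang2026}. The main new step is a rule for selecting duels under which the expected gain in potential pays for the expected regret, with no loss in $d$ or $N$.

Section~\ref{sec:model} states the model and Section~\ref{sec:alg} describes CTL. Section~\ref{sec:upper} proves the regret bound and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:comp} gives a polynomial-time implementation.

\section{Problem Formulation}\label{sec:model}

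We use the model of \citet{chen2016}. The $N\ge2$ arms have known, distinct features $A_1,\dots,A_N\in\R^d$. Arm $i$ has utility $u_i=u(\theta,A_i)$, where the function $u$ is known and $\theta$ is not. The utilities are distinct. For the analysis we number the arms so that $u_1>\dots>u_N$; the learner does not know this numbering.

At time $t$ the learner chooses arms $X_{t,0},X_{t,1}$ for a duel and observes the winner. Given the past, arm $i$ beats arm $j$ with a fixed unknown probability $p_{i,j}=1-p_{j,i}$, and $p_{i,j}>1/2$ for $i<j$. Nothing else is assumed about these probabilities. We write
\[
p=\min_{i<j}p_{i,j},\qquad \gamma=2p-1,\qquad \Lambda=u_1-u_N,\qquad g_i=\frac{u_1-u_i}{\Lambda}\in[0,1].
\]
The cumulative utility-based weak regret is
\[
R(T)=\sum_{t=1}^T\bigl(u_1-\max\{u_{X_{t,0}},u_{X_{t,1}}\}\bigr)=\Lambda\sum_{t=1}^T\min\{g_{X_{t,0}},g_{X_{t,1}}\}.
\]

Each candidate parameter $\vartheta$ gives a centered utility vector in $\R^N$, with coordinates $u(\vartheta,A_i)-\frac1N\sum_j u(\vartheta,A_j)$. Let $V$ be the span of these vectors and let $D=\dim V$. The learner knows $V$. We always have $1\le D\le N-1$, and $D\le d$ if $u(\theta,A)=\theta\cdot A$. Equip $V$ with the norm $\|f\|=\max_i f_i-\min_i f_i$, and let $B$ be its unit ball. Let $f^*\in B$ be the true centered utility vector divided by $\Lambda$, so that $g_i=f^*_1-f^*_i$.

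Logarithms are natural. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{The \emph{Challenging The Leader} (CTL) Algorithm}\label{sec:alg}

CTL keeps a concave score on $B$ and uses it to predict a ranking of the arms. If two neighbors in this ranking are in doubt, it compares them. Otherwise it tests the top-ranked arm against a random challenger, and revises the score only if the challenger prevails. A second stage turns the resulting nearly optimal arm into the optimal one. We first define the three ingredients: challenges, scores and updates.

\begin{definition}
A \emph{comparison} of distinct arms $a,b$ is a subroutine that names one of them as the winner. Its \emph{cost} is $\min\{g_a,g_b\}$. Comparisons are \emph{reliable} if each names the better arm with probability at least $9/10$, conditionally on everything that precedes it.

A \emph{$k$-challenge of $a$ by $b$} compares the two arms repeatedly, tracking the number of wins of $b$ minus the number of wins of $a$. It stops and \emph{succeeds} when this difference reaches $k$. It stops and \emph{fails} when the difference reaches $-1$.
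\end{definition}

\begin{definition}
A \emph{score} is a continuous concave function $F:B\to\R$. Let $\mu_0$ be the uniform distribution on $B$, and let $\mu$ be the distribution with density proportional to $e^F$ with respect to $\mu_0$. For arms $a,b$, set
\begin{equation}\label{eq:moments}
c_a=\E_{f\sim\mu}[f_a],\qquad s_{a,b}=\E_{f\sim\mu}|f_a-f_b| .
\end{equation}
\end{definition}

Note that $c\in B$ and $|c_a-c_b|\le s_{a,b}$. Also $s_{a,b}>0$ for $a\ne b$, since $f^*_a\ne f^*_b$.

The distribution $\mu$ is log-concave. We need one fact about such distributions, a standard consequence of Borell's lemma (\citealp{borell1974}; see \citealp[Section~2.4]{brazitikos2014}). There is an absolute constant $K\ge1$ such that, for every log-concave distribution and every linear functional $X$ with $\E|X|>0$,
\begin{equation}\label{eq:borell}
\E\exp\!\left(\frac{|X|}{K\,\E|X|}\right)\le2 .
\end{equation}
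We fix $\beta=1/(1000K^2)$ and $\epsilon=N^{-2}$.

\begin{definition}
The operation $\Upd(a,b)$ makes one new comparison of $a$ and $b$. It sets $y=1$ if $a$ wins and $y=-1$ otherwise. With $\kappa=\max\{s_{a,b},\epsilon\}$, it then adds to $F$ the concave function
\begin{equation}\label{eq:G}
G(f)=\frac{\beta}{\kappa}\Bigl(y\,(f_a-f_b)-\tfrac12|f_a-f_b|\Bigr).
\end{equation}
\end{definition}

\begin{algo}[One run]\label{alg:run}
If $D\log N\ge N$, choose any arm as $I_{N+1}$ and go directly to Stage~2.

\smallskip\noindent\textbf{Stage 1.} Start with $F=0$ and $n=1$. In each round $m=1,\dots,N$, do the following.
\begin{enumerate}
\item List the arms as $a_1,\dots,a_N$ in nonincreasing order of $c$, with a fixed rule for ties. The \emph{leader} is $L_m=a_1$. For $i<N$, put $\delta_i=c_{a_i}-c_{a_{i+1}}$.
\item If $s_{a_i,a_{i+1}}\ge\max\{4\delta_i,\epsilon\}$ for some $i$, perform $\Upd(a_i,a_{i+1})$ for one such $i$ and go to step 4.
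\item Otherwise select index $i$ with probability $w_i=(\delta_i+\epsilon)/2$, and select nothing with the remaining probability. If $i$ is selected, run an $(n+1)$-challenge of $a_1$ by $a_{i+1}$. If it succeeds, perform one update: $\Upd(a_{i+1},a_1)$ with probability $3/4$, and $\Upd(a_{i+1},a_i)$ otherwise.
\item If this round contained an update, set $n=1$. Otherwise increase $n$ by one.
\end{enumerate}
After round $N$, let $I_{N+1}$ be the leader of a round drawn uniformly from $\{1,\dots,N\}$.

\smallskip\noindent\textbf{Stage 2.} In each round $m=N+1,N+2,\dots$, draw $b$ uniformly from the arms other than the \emph{incumbent} $I_m$. Run a $\lceil2\log m\rceil$-challenge of $I_m$ by $b$. Set $I_{m+1}=b$ if it succeeds and $I_{m+1}=I_m$ if it fails.
\end{algo}

Step 3 is well defined because $\sum_i\delta_i=\|c\|\le1$ and $N\epsilon\le1$. If $p$ were known, a majority vote over $O(\gamma^{-2})$ duels would be a reliable comparison, and one run would suffice. To do without $p$, CTL guesses $1/\gamma$ and restarts when a comparison is inconclusive.

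\begin{algo}[CTL]\label{alg:ctl}
For $\ell=1,2,4,\dots$, start a new run of Algorithm~\ref{alg:run}. Carry out each comparison of $a$ and $b$ in round $m$ as follows, where $i_m$ is the least integer with $4^{i_m}\ge\log(N+m)$.
\begin{enumerate}
\item For $i=0,1,\dots,i_m$, play a new batch of $32\cdot4^i\ell^2$ duels between $a$ and $b$. Let $\bar Y_i$ be the fraction won by $a$ minus the fraction won by $b$. If $|\bar Y_i|>(2-2^{-i/2})/\ell$, stop and name the arm that won this batch.
\item If no batch names an arm, the comparison \emph{times out}. Abandon the run and move to the next $\ell$.
\end{enumerate}
\end{algo}

\section{Theoretical Results}\label{sec:upper}

We first bound the total cost of Algorithm~\ref{alg:run} with reliable comparisons, and then account for the duels inside each comparison. The analysis of Stage~1 follows the log-density of $\mu$ at the true utility vector,
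\[
\Phi=F(f^*)-\log\int_Be^{F}\,d\mu_0 .
\]
This potential starts at zero and never exceeds $O(D\log N)$. We will show that its expected growth pays both for the updates and for the suboptimality of the leaders.

We begin with two elementary lemmas, proved in Appendix~A.

\begin{lemma}\label{lem:challenge}
Consider a $k$-challenge of $a$ by $b$ with reliable comparisons, conditionally on the past. If $b$ is worse than $a$, it succeeds with probability at most $9^{-k}$ and uses at most $2$ comparisons in expectation. If $b$ is better than $a$, it succeeds with probability at least $8/9$ and uses at most $2k$ comparisons in expectation.
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $G$ be given by \eqref{eq:G} with any $y\in\{-1,1\}$ and any $\kappa\ge0.9\,s_{a,b}$. Then $\log\E_\mu e^G\le\frac\beta\kappa\bigl(y(c_a-c_b)-0.48\,s_{a,b}\bigr)$.
\end{lemma}

To leave room for sampling error in Section~\ref{sec:comp}, we use only the weaker inequality
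\begin{equation}\label{eq:norm}
\log\E_\mu e^G\le\frac\beta\kappa\bigl(y(c_a-c_b)-0.4\,s_{a,b}\bigr).
\end{equation}

\begin{lemma}\label{lem:gain}
Suppose comparisons are reliable. Let $\Gamma$ be the expected change in $\Phi/\beta$ caused by $\Upd(a,b)$, given the past, and let $z=f^*_a-f^*_b$.
\begin{enumerate}
\item[(i)] In all cases, $\Gamma\ge0.3|z|/\kappa-0.6$.
\item[(ii)] If $s_{a,b}\ge\max\{4|c_a-c_b|,\epsilon\}$, then $\Gamma\ge0.15$.
\item[(iii)] If $z>0$ and $c_a-c_b\le-\epsilon$, then $\Gamma\ge0.4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The change in $\Phi$ is $G(f^*)-\log\E_\mu e^G$. Reliability gives $\E[y]z\ge0.8|z|$, so \eqref{eq:norm} implies
\[
\Gamma\ge\frac{0.3|z|+0.4\,s_{a,b}-\E[y](c_a-c_b)}{\kappa}.
\]
Part (i) follows from $|c_a-c_b|\le s_{a,b}\le\kappa$. In (ii) and (iii) we have $s_{a,b}\ge\epsilon$, hence $\kappa=s_{a,b}$. The term $\E[y](c_a-c_b)$ is at most $s_{a,b}/4$ in (ii) and is negative in (iii).
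\end{proof}

The next lemma is the center of the proof. A good arm may be selected very rarely in step 3, because its predicted utility is close to that of its neighbor. But then $\kappa$ is small for that pair, and by Lemma~\ref{lem:gain}(i) the gain from updating on it is correspondingly large. The two effects cancel, and the remaining sum telescopes.

\begin{lemma}\label{lem:stage1}
With reliable comparisons, $\E\sum_{m=1}^N g_{L_m}\le CD\log N$, and the expected total cost of Stage~1 is at most $CD\log N$.
\end{lemma}

\begin{proof}
Let $\Phi_m$ be the potential after round $m$, and let $n_m$ be the value of $n$ at the start of that round. Let $U_m$ indicate that round $m$ contains an update, and put $U=\sum_mU_m$. Write $\E_m$ for expectation given the history at the start of round $m$.

\emph{An upper bound on the potential.} Each function \eqref{eq:G} is $3\beta/(2\epsilon)$-Lipschitz in $\|\cdot\|$, and there are at most $N$ updates. So $F$ is $\frac32\beta N^3$-Lipschitz. The set $(1-N^{-3})f^*+N^{-3}B$ lies in $B$ and has $\mu_0$-measure $N^{-3D}$. Its points are within distance $2N^{-3}$ of $f^*$, so $F\ge F(f^*)-3\beta$ on it. Therefore
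\begin{equation}\label{eq:cap}
\Phi_N\le3D\log N+1 .
\end{equation}

\emph{The gain in one round.} We claim that
\begin{equation}\label{eq:drift}
\frac1\beta\,\E_m[\Phi_m-\Phi_{m-1}]\ \ge\ \frac{g_{L_m}}{120}+0.14\,\E_m[U_m]-0.75\Bigl(9^{-n_m-1}+\frac1N\Bigr).
\end{equation}
If step 2 applies, this follows from Lemma~\ref{lem:gain}(ii), because $0.15\ge1/120+0.14$.

Suppose that step 3 applies. Put $z_i=f^*_{a_{i+1}}-f^*_{a_i}$ and $\kappa_i=\max\{s_{a_i,a_{i+1}},\epsilon\}$. The test in step 2 failed for every $i$, so
\begin{equation}\label{eq:cancel}
\kappa_i\le\max\{4\delta_i,\epsilon\}\le8w_i .
\end{equation}
Let $S$ be the set of indices $i$ for which $a_{i+1}$ is better than $a_1$. Then
\begin{equation}\label{eq:telescope}
\sum_{i\in S}|z_i|\ge g_{a_1}.
\end{equation}
This is trivial if $a_1$ is optimal. Otherwise let $a_r$ be the optimal arm, and let $h<r$ be the largest index with $f^*_{a_h}\le f^*_{a_1}$. The indices $h,\dots,r-1$ all lie in $S$, and $z_h+\dots+z_{r-1}=f^*_{a_r}-f^*_{a_h}\ge g_{a_1}$.

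Call $i$ \emph{good} if $i\in S$ and $\delta_i\ge\epsilon$. For good $i$, Lemma~\ref{lem:gain}(iii) applies to $\Upd(a_{i+1},a_1)$, since $c_{a_{i+1}}-c_{a_1}\le-\delta_i$. We apply Lemma~\ref{lem:gain}(i) to all other updates. Given that $i$ is selected and its challenge succeeds, the expected change in $\Phi/\beta$ is thus at least
\[
\frac14\Bigl(\frac{0.3|z_i|}{\kappa_i}-0.6\Bigr)+\frac34\bigl(0.4-\one\{i\text{ not good}\}\bigr)
=\frac{0.075|z_i|}{\kappa_i}+0.15-0.75\cdot\one\{i\text{ not good}\}.
\]
Let $q_i$ be the probability that the challenge succeeds when $i$ is selected. We multiply the last display by $w_iq_i$ and sum over $i$. For the first term, Lemma~\ref{lem:challenge}, \eqref{eq:cancel} and \eqref{eq:telescope} give
\[
0.075\sum_iw_iq_i\frac{|z_i|}{\kappa_i}\ge0.075\cdot\frac18\cdot\frac89\sum_{i\in S}|z_i|\ge\frac{g_{a_1}}{120}.
\]
For the second, $\sum_iw_iq_i=\E_m[U_m]$. For the third, an index outside $S$ has $q_i\le9^{-n_m-1}$, and an index with $\delta_i<\epsilon$ has $w_i<\epsilon$. Hence $\sum_{i\text{ not good}}w_iq_i\le9^{-n_m-1}+N\epsilon$. This proves \eqref{eq:drift}.

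\emph{Summing over rounds.} The updates divide Stage~1 into at most $U+1$ stretches, in each of which $n_m$ takes the values $1,2,\dots$ in turn. So $\sum_m9^{-n_m-1}\le(U+1)/72$. Summing \eqref{eq:drift} and using \eqref{eq:cap} and $\Phi_0=0$, we obtain
\begin{equation}\label{eq:sum}
\frac1{120}\,\E\sum_{m=1}^Ng_{L_m}+0.12\,\E U\le\frac{3D\log N+1}{\beta}+1 .
\end{equation}
This gives the first assertion.

\emph{The cost.} The comparisons inside updates cost at most $U$ in total. Every other comparison in round $m$ involves the leader and costs at most $g_{L_m}$. Such comparisons occur only in step 3. By Lemma~\ref{lem:challenge}, their conditional expected number is at most
\[
2+2(n_m+1)\sum_{i\in S}w_i\le2+\tfrac92\,n_m\E_m[U_m],
\]
where we used $\E_m[U_m]\ge\frac89\sum_{i\in S}w_i$. The leader is constant within a stretch, and a stretch that ends with an update in round $m$ has length $n_m$. Thus $\sum_mn_mU_mg_{L_m}\le\sum_mg_{L_m}$. The expected cost is therefore at most $\E U+7\,\E\sum_mg_{L_m}$, which \eqref{eq:sum} bounds by $CD\log N$.
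\end{proof}

Stage~1 thus hands over an arm with expected gap $O(D\log N/N)$. This is small enough that Stage~2 can afford to search all the arms.

\begin{lemma}\label{lem:stage2}
With reliable comparisons, the expected total cost of Stage~2 is at most $C(N\,\E g_{I_{N+1}}+1)$. Moreover, $m^*=\sup\bigl(\{N^2\}\cup\{m>N:I_m\ne1\}\bigr)$ satisfies $\E m^*\le N^2+C$.
\end{lemma}

\begin{proof}
Let $k_m=\lceil2\log m\rceil\le m$. In round $m$, each arm better than $I_m$ becomes the incumbent with probability at least $8/(9N)$. The incumbent gets worse with probability at most $9^{-k_m}\le m^{-4}$. So for every nondecreasing $\psi:\{1,\dots,N\}\to[0,1]$,
\begin{equation}\label{eq:psi}
\E\psi(I_{m+1})\le\E\psi(I_m)-\frac8{9N}\,\E\sum_{b<I_m}\bigl(\psi(I_m)-\psi(b)\bigr)+m^{-4}.
\end{equation}
We use three choices of $\psi$. Put $\bar g=\E g_{I_{N+1}}+N^{-3}$, and note that $\sum_{m>N}m^{-4}\le N^{-3}$.

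For $\psi(i)=g_i$, the inner sum in \eqref{eq:psi} is at least $g_{I_m}$. For $\psi(i)=g_i\sqrt{(i-1)/N}$, it is at least $g_{I_m}(I_m-1)/(3\sqrt N)$, because $\sum_{j=0}^{r-1}(\sqrt r-\sqrt j)\ge r^{3/2}/3\ge r/3$ for integers $r\ge0$. Summing over $m$ in these two cases gives
\[
\sum_{m>N}\E g_{I_m}\le\tfrac98N\bar g,\qquad \sum_{m>N}\E\bigl[g_{I_m}(I_m-1)\bigr]\le\tfrac{27}8N^{3/2}\bar g .
\]
By Lemma~\ref{lem:challenge}, the conditional expected cost of round $m$ is at most $g_{I_m}\bigl(2+2k_m\frac{I_m-1}{N-1}\bigr)$. The rounds with $m\le N^2$ therefore have expected total cost at most $C(N+\sqrt N\log N)\bar g\le CN\bar g$.

For the later rounds take $\psi(i)=\one\{i>1\}$. Then $x_m=P(I_m\ne1)$ satisfies $x_{m+1}\le(1-\frac8{9N})x_m+m^{-4}$. Let $v_m=\bigl(8N/(6N+m)\bigr)^4$. For $m>N$ we have $v_m\ge N^4m^{-4}$, and hence
\[
v_{m+1}\ge\Bigl(1-\frac4{7N}\Bigr)v_m\ge\Bigl(1-\frac8{9N}\Bigr)v_m+m^{-4}.
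\]
Since $v_{N+1}\ge1$, induction gives $x_m\le v_m\le(8N/m)^4$. It follows that $\sum_{m>N^2}mx_m\le C$. Round $m$ has expected cost at most $2mx_m$, and $\E m^*\le N^2+\sum_{m>N^2}mx_m$. Both assertions follow.
\end{proof}

The last lemma, also proved in Appendix~A, describes the comparisons made by CTL. Parts (i) and (ii) hold even when the guess $\ell$ is too small.

\begin{lemma}\label{lem:test}
Conditionally on the past, a comparison in round $m$ of the run with parameter $\ell$ has the following properties.
\begin{enumerate}
\item[(i)] It names the worse arm with probability at most $1/10$.
\item[(ii)] The number $\tau$ of its duels satisfies $\tau\le C\ell^2\log(N+m)$ and $\E[\tau\one\{\text{no timeout}\}]\le C\ell^2$.
\item[(iii)] If $\ell\ge3/\gamma$, it times out with probability at most $(N+m)^{-16}$.
\end{enumerate}
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
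There is an absolute constant $C$ such that, for every instance of the model in Section~\ref{sec:model} and every $T$, CTL satisfies
\[
\E R(T)\le C\,\frac{\Lambda\,\min\{N,\,D\log N\}}{(2p-1)^2}.
\]
For linear utilities, $D$ may be replaced by $d$.
\end{theorem}

\begin{proof}
Let $Q=\min\{N,D\log N\}$, and note that $Q\ge\log N$. Condition on the start of the run with parameter $\ell$. For the analysis, extend this run forever: whenever a comparison times out, let it name the better arm and continue. The actual run is the part of the extended run up to and including its first timeout.

By Lemma~\ref{lem:test}(i), the comparisons of the extended run are reliable. Their expected total cost is at most $CQ$. If Stage~1 is skipped, this follows from Lemma~\ref{lem:stage2} and $g_{I_{N+1}}\le1$. Otherwise it follows from Lemmas~\ref{lem:stage1} and~\ref{lem:stage2}, since $N\,\E g_{I_{N+1}}=\E\sum_mg_{L_m}$.

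The regret of a comparison is $\Lambda$ times its cost times its number of duels, and its cost is determined before it begins. By Lemma~\ref{lem:test}(ii), the comparisons that do not time out contribute expected regret at most $C\Lambda\ell^2Q$. The actual run contains at most one timeout, and a timeout after round $m^*$ has cost zero. By Jensen's inequality and Lemma~\ref{lem:stage2}, its expected regret is at most
\[
C\Lambda\ell^2\,\E\log(N+m^*)\le C\Lambda\ell^2\log N .
\]
So the whole run has expected regret at most $C\Lambda\ell^2Q$, for every $\ell$.

Let $\ell_0$ be the least power of two with $\ell_0\ge3/\gamma$, so that $\ell_0<6/\gamma$. A challenge in round $m$ has $k\le m+1$. By Lemma~\ref{lem:challenge}, that round has at most $2(m+1)+1\le3(N+m)$ comparisons in expectation. By Lemma~\ref{lem:test}(iii), a run with $\ell\ge\ell_0$ is ever abandoned with probability at most $\sum_{m\ge1}3(N+m)^{-15}\le1/8$. The run with parameter $2^j\ell_0$ is therefore started with probability at most $8^{-j}$. Summing over the runs before and after $\ell_0$,
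\[
\E R(T)\le C\Lambda Q\,\ell_0^2\Bigl(\sum_{j\ge0}4^{-j}+\sum_{j\ge1}4^j8^{-j}\Bigr)\le\frac{C\Lambda Q}{\gamma^2}.\qedhere
\]
\end{proof}

Up to an absolute constant, Theorem~\ref{thm:upper} replaces the factor $N^2M'$ in \eqref{eq:ctb} by at most $N$ for every utility function, and by at most $d\log N$ for linear ones.

The logarithmic rate depends on weighting each miss by its utility gap. The following example, adapted from the three-dimensional construction of \citet{kane2017}, shows why. Label the arms without regard to utility, and let $A_i=\lambda^i(1,i,i^2)$ with $\lambda=4N^2$. For each $z\in\{1,\dots,N\}$, some linear utility takes the values $\lambda^i(\frac12-(i-z)^2)$. Arm $z$ is then best, and the other arms are ordered by their labels whatever $z$ is. If the better arm always wins with probability $p$, duels that avoid $z$ have outcome distributions that do not depend on $z$. For uniformly random $z$, any algorithm therefore misses the best arm in all of its first $\lfloor N/4\rfloor$ duels with probability at least $1/2$.

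\section{Lower Bound}\label{sec:lower}

We now show that the factors $d$, $\log N$ and $(2p-1)^{-2}$ are needed together. In our instances one arm appears to be best, and duels against it are free but uninformative. Each of about $d/5$ blocks of arms could hide a slightly better arm. Locating the candidate in a block takes order $\log(N/d)$ bits, which only costly duels can supply.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $N_0$ such that, for all $N\ge N_0$ and $5\le d\le N$, some set of $N$ distinct feature vectors in $\R^d$ has the following property. Let $p\in(1/2,1]$ and $\Lambda>0$, and let the better arm win every duel with probability exactly $p$. For every algorithm, even one that knows $p$ and $\Lambda$, there is a $\theta$ whose linear utilities are distinct and have range $\Lambda$, and for which
\[
\lim_{T\to\infty}\E R(T)\ge c_0\,\frac{\Lambda\,d\log(eN/d)}{(2p-1)^2}.
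\]
\end{theorem}

\begin{proof}
Fix an integer $n_1\ge3$ such that $\frac15\log(n/20)-1\ge\frac1{10}\log n$ for all $n\ge n_1$. Set $N_0=n_1^3+1$ and
\[
k=\min\bigl\{\lfloor d/5\rfloor,\lfloor(N-1)/n_1^3\rfloor\bigr\},\qquad n=\bigl\lfloor((N-1)/k)^{1/3}\bigr\rfloor .
\]
Then $k\ge d/(4n_1^3)$, $n\ge n_1$ and $eN/d\le8en^3\le n^6$. It is thus enough to prove a lower bound of order $\Lambda k\log n/\gamma^2$.

\emph{The instances.} One arm, called $o$, has feature vector zero. For $i\le k$ and $v\in\{1,\dots,n\}^3$, arm $(i,v)$ of \emph{block} $i$ has features $(1,v,|v|^2)$ in the $i$th group of five coordinates and zero elsewhere. Here $|\cdot|$ is the Euclidean norm. To reach exactly $N$ arms, add to block 1 arms $(1,v)$ of the same form with distinct $v\in[-1,0]^3$.

Let $W=12n^2$, and let $z=(z_1,\dots,z_k)$ with each $z_i\in\{1,\dots,n\}^3$. Every arm $(i,v)$ with $v\ne z_i$ has $1\le|v-z_i|^2\le W$. For $j\le k$, define two instances by their utilities:
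\[
P_z:\ \ u_{(i,v)}=-W-|v-z_i|^2,\qquad\quad P_{z,j}:\ \ u_{(i,v)}=\one\{i=j\}-\tfrac12-|v-z_i|^2 ,
\]
with $u_o=0$ in both. These utilities are linear in the features. To break ties, add to all the parameters one vector that takes distinct values on the arms and is small enough to preserve every strict inequality. Then rescale each instance to have range $\Lambda$. If the perturbation is small enough, the following hold.
\begin{itemize}
\item In $P_z$ the best arm is $o$, and every duel without it has regret at least $\Lambda/3$.
\item In $P_{z,j}$ the best arm is $(j,z_j)$, and every duel without it has regret at least $\Lambda/(3W)$.
\end{itemize}
Let $\rho$ be the largest value of $\lim_T\E R(T)/\Lambda$ over these finitely many instances. We may assume that $\rho<\infty$. Put $\nu=\lceil1/(32\gamma^2)\rceil$ and $T=\nu+\lceil12W\rho\rceil$.

\emph{Every block must be tested.} Call a duel \emph{$(z,j)$-critical} if it involves $(j,z_j)$, or if it is between arms $(j,v)$ and $(i,v')$ with $i\ne j$ and
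\begin{equation}\label{eq:close}
\bigl|\,|v-z_j|^2-|v'-z_i|^2\,\bigr|\le1 .
\end{equation}
Every other duel has the same outcome distribution under $P_z$ and $P_{z,j}$. Let $E_j(z)$ be the event that at least $\nu$ of the first $T$ duels are $(z,j)$-critical. Outside this event the regret under $P_{z,j}$ exceeds $4\rho\Lambda$, so $P_{z,j}(E_j(z))\ge3/4$.

Stop the history when the $\nu$th critical duel has been chosen but not yet observed, or after $T$ duels if that comes first. The stopped history determines $E_j(z)$. If $\nu=1$, it has the same law in both instances. If $\nu>1$, then $\gamma<1/2$, and by the chain rule the relative entropy between its two laws is at most
\[
(\nu-1)\,\kl(p,1-p)=(\nu-1)\,\gamma\log\frac{1+\gamma}{1-\gamma}\le4(\nu-1)\gamma^2\le\frac18 .
\]
Here $\kl$ is the binary relative entropy. Pinsker's inequality now gives
\begin{equation}\label{eq:tested}
P_z(E_j(z))\ge1/2\qquad\text{for all $z$ and $j$.}
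\end{equation}

\emph{Testing requires information.} Draw $Z$ uniformly, and let $H$ be the history of the first $T$ duels under $P_Z$. Let $\alpha_j$ be the expected number of these duels that involve block $j$ but not $o$. Let $\eta_j$ be the expected number between block $j$ and $o$. Then $\sum_j\alpha_j\le6\rho$ and $\sum_j\eta_j/n^2\le T/n^2\le\nu+144\rho$. So we can fix a $j$ with
\begin{equation}\label{eq:x}
x:=\alpha_j+\eta_j/n^2\le\nu+150\rho/k .
\end{equation}
By \eqref{eq:tested}, $x>0$.

Let $Z_{-j}$ denote the components of $Z$ other than $Z_j$. Given $Z_{-j}$, the past and the chosen pair, the outcome of a duel can depend on $Z_j$ only if the duel is of the kind counted by $\alpha_j$. In that case it carries at most $\kl(p,1/2)\le\gamma^2$ nats about $Z_j$. By independence and the chain rule for mutual information,
\begin{equation}\label{eq:info}
I(Z_j;H,Z_{-j})=I(Z_j;H\mid Z_{-j})\le\gamma^2\alpha_j\le\gamma^2x .
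\end{equation}

Form $Z'$ from $Z$ by replacing $Z_j$ with a copy $Z_j'$ that is independent of $(H,Z)$. Condition on $(H,Z_{-j})$. A duel between $o$ and block $j$ is $(Z',j)$-critical with probability at most $n^{-3}$. Any other duel involving block $j$ is critical with probability at most $2n^{-3}+4/n\le5/n$. Indeed, once two coordinates of $Z_j'$ are fixed, \eqref{eq:close} confines the squared difference between the third coordinates of $Z'_j$ and $v$ to an interval of length two. At most four integers satisfy this condition, two on each side of the coordinate of $v$. Markov's inequality gives $q:=P(E_j(Z'))\le5x/(n\nu)$.

By data processing and \eqref{eq:tested},
\[
I(Z_j;H,Z_{-j})\ge\kl\bigl(P(E_j(Z)),q\bigr)\ge\frac12\log\frac1q-\log2\ge\frac12\log\frac{n\nu}{20x}.
\]
Put $\xi=x/\nu$. Since $\gamma^2\nu\le2$, comparison with \eqref{eq:info} yields $n\le20\xi e^{4\xi}\le20e^{5\xi}$. The choice of $n_1$ then gives $\xi-1\ge\frac1{10}\log n$. Finally, by \eqref{eq:x},
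\[
\rho\ge\frac{k\nu(\xi-1)}{150}\ge\frac{k\log n}{48000\,\gamma^2}.\qedhere
\]
\end{proof}

For $d\ge5$ and $N\ge\max\{d^2,N_0\}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret, on the worst set of arms, is $\Theta\bigl(\Lambda d\log N/(2p-1)^2\bigr)$. The same holds for $N\ge d^{1+a}$ with any fixed $a>0$, with constants depending on $a$. The two bounds also match when $N/d$ is bounded.

\section{Computation by Sampling}\label{sec:comp}

CTL never enumerates cells. Its score is a sum of at most $N$ explicit terms, and the only difficult step is the integration in \eqref{eq:moments}. We replace it by sampling, using the following known result \citep{applegate1991,lovasz2007}. Let a convex body in $\R^D$ be given by a membership oracle, and suppose it lies between the centered Euclidean balls of radii $r_1$ and $r_2$. Let $F$ be a concave $L$-Lipschitz function on it, given by an evaluation oracle. Then one can sample within total variation distance $\zeta$ of the density proportional to $e^F$, in time polynomial in $D$, $1/r_1$, $r_2$, $L$ and $1/\zeta$.

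\begin{proposition}\label{prop:comp}
Given a basis of $V$, CTL can be implemented so that Theorem~\ref{thm:upper} still holds and the number of real arithmetic operations between consecutive duels is polynomial in $N$.
\end{proposition}

\begin{proof}
In the Euclidean metric that $V$ inherits from $\R^N$, the sampling result applies to $B$ and $F$ with $r_1=1/2$, $r_2=\sqrt N$ and $L=N^3$. At the start of Stage~1 and after each update, draw $\lceil C\log N\rceil$ independent approximate samples from $\mu$. Run the algorithm with the empirical versions $\hat c,\hat s$ of \eqref{eq:moments}, keeping them fixed between updates.

Take $\zeta$ to be a small enough inverse polynomial in $N$. By \eqref{eq:borell}, Bernstein's inequality for subexponential variables and a union bound, with probability at least $1-N^{-3}$ all estimates in a run satisfy
\begin{equation}\label{eq:accurate}
|(\hat c_a-\hat c_b)-(c_a-c_b)|\le0.01\,s_{a,b},\qquad|\hat s_{a,b}-s_{a,b}|\le0.01\,s_{a,b}\qquad\text{for all }a\ne b .
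\end{equation}

Apart from being fixed between updates, $c$ and $s$ enter Lemmas~\ref{lem:gain} and~\ref{lem:stage1} only through three facts: $c\in B$, $|c_a-c_b|\le s_{a,b}$, and \eqref{eq:norm}. The first two always hold for $\hat c,\hat s$. Under \eqref{eq:accurate}, the value $\kappa=\max\{\hat s_{a,b},\epsilon\}$ is at least $0.9\,s_{a,b}$, and Lemma~\ref{lem:norm} gives \eqref{eq:norm} for $\hat c,\hat s$. So \eqref{eq:drift} holds in every round with accurate estimates.

In any other round we still have $|\Phi_m-\Phi_{m-1}|\le3\beta N^2$, so \eqref{eq:drift} holds after subtracting $3N^2+1$ from its right side. This adds at most $N(3N^2+1)N^{-3}\le4$ to the right side of \eqref{eq:sum}. The rest of the analysis is unchanged.
\end{proof}

\section{Conclusion}

Dependence between arms lowers the horizon-free weak regret from order $N$ to order $d\log N$, in units of $\Lambda/(2p-1)^2$. This rate is attainable in polynomial time without knowing $p$, and it is optimal when $d\ge5$ and $N\ge d^2$.

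Some questions remain. For $d<N<d^2$ our bounds can differ by a factor of up to $O(\log d/\log\log d)$, and the lower bound does not cover $d\le4$. Like \eqref{eq:ctb}, our guarantee depends on the noisiest pair of arms, whereas that of \citet{saad2024} depends only on pairs containing the best arm. Our constants are large and have not been optimized, and we make no claim about empirical performance.

\appendix
\section*{Appendix A.}

\subsection*{Proof of Lemma~\ref{lem:challenge}}

Let $S_t$ be the number of wins of $b$ minus the number of wins of $a$ after $t$ comparisons, and let $\sigma$ be the length of the challenge.

If $b$ is worse, each step is $+1$ with conditional probability at most $1/10$. Up to time $\sigma$, both $9^{S_t}$ and $S_t+0.8t$ are then supermartingales. The maximal inequality for the first shows that $k$ is reached with probability at most $9^{-k}$. The second gives $0.8\,\E[\sigma\wedge t]\le-\E S_{\sigma\wedge t}\le1$, so $\E\sigma\le2$.

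If $b$ is better, $9^{-S_t}$ and $0.8t-S_t$ are supermartingales up to time $\sigma$. The second gives $0.8\,\E[\sigma\wedge t]\le k$, so $\sigma$ is almost surely finite and $\E\sigma\le2k$. The first shows that $-1$ is reached with probability at most $1/9$. \qed

\subsection*{Proof of Lemma~\ref{lem:norm}}

Put $X=|f_a-f_b|/s_{a,b}$ and $\lambda=\beta s_{a,b}/\kappa\le1/(900K^2)$. Then $|G|\le\frac32\lambda X\le X/(2K)$. We also have $X^2\le8K^2e^{X/(2K)}$. By \eqref{eq:borell},
\[
\tfrac12\,\E_\mu\bigl[G^2e^{|G|}\bigr]\le\tfrac98\lambda^2\cdot8K^2\,\E_\mu e^{X/K}\le18K^2\lambda^2\le0.02\lambda .
\]
Using $\log x\le x-1$ and $e^G\le1+G+\frac12G^2e^{|G|}$, we conclude that
\[
\log\E_\mu e^G\le\E_\mu G+0.02\lambda=\frac\beta\kappa\bigl(y(c_a-c_b)-0.48\,s_{a,b}\bigr).
\]
This is the stated bound. \qed

\subsection*{Proof of Lemma~\ref{lem:test}}

Imagine that all batches are drawn in advance. Each $\bar Y_i$ has mean $\alpha=2p_{a,b}-1$, where $|\alpha|\ge\gamma$. By Hoeffding's inequality, $\bar Y_i$ deviates from $\alpha$ by at least $x/\ell$ in a given direction with probability at most $\exp(-16\cdot4^ix^2)$. All thresholds lie in $[1/\ell,2/\ell)$.

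(i) Naming the worse arm in batch $i$ requires a deviation of at least $1/\ell$ in that arm's favor. The total probability is at most $\sum_{i\ge0}\exp(-16\cdot4^i)<1/10$.

(ii) Batches $0,\dots,i$ contain at most $43\cdot4^i\ell^2$ duels, and $4^{i_m}\le4\log(N+m)$. This gives the first bound.

If an arm is named in batch $i\ge1$, then batch $i$ exceeded its threshold and batch $i-1$ did not. The threshold increases by $(\sqrt2-1)2^{-i/2}/\ell$ between these batches. So one of $\bar Y_{i-1},\bar Y_i$ differs from $\alpha$ by more than $0.2\cdot2^{-i/2}/\ell$. Whatever the value of $\alpha$, this has probability at most $4\exp(-0.16\cdot2^i)$. Hence
\[
\E[\tau\one\{\text{no timeout}\}]\le43\,\ell^2\Bigl(1+\sum_{i\ge1}4^{i+1}e^{-0.16\cdot2^i}\Bigr)\le C\ell^2 .
\]

(iii) If $\ell\ge3/\gamma$, then $|\alpha|\ge3/\ell$. A timeout requires the last batch to deviate by at least $1/\ell$ in favor of the worse arm. This has probability at most $\exp(-16\cdot4^{i_m})\le(N+m)^{-16}$. \qed

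\end{document}
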